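\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Phase Transition of Sparse Recovery in Max-Plus Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many max-plus linear measurements are needed to recover, with high probability, a vector of length $n$ with $k$ finite components. The threshold is sharp, and the lower bound holds for every matrix and every decoder. If the finite components lie in a known interval and the matrix is unconstrained, the threshold $m^*$ satisfies $1/m^*=1/n+\pi^2/(6k\ln k)$. If the range of the matrix entries is limited, the threshold is a step function of the ratio of the two ranges, which we also find. When $k\ln k=o(n)$, the threshold is attained by the sparsest solution of the max-plus equation. For our matrices this solution is computed in linear time and is stable under noise. We then resolve the transition itself. For unconstrained matrices, $n\ge k\ln^3k$ and $m=\frac{6}{\pi^2}k(\ln k+\xi)$, the best probability of recovery over all matrices and decoders converges to $\exp(-e^{-\xi})$. We give applications to system identification and to cascaded group testing.
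\end{abstract}

\section{Introduction}
Max-plus linear maps describe the timing of systems in which an event waits for the last of its prerequisites \cite{CG,But}. An absent dependence is represented by $-\infty$, so a vector is sparse when few of its components are finite. Tsiamis and Maragos \cite{TM} introduced this notion and posed the sparse recovery problem: reconstruct a sparse $\z$ from the max-plus product $\A\boxplus\z$. They proved that finding the sparsest solution of a max-plus equation is NP-complete. They also gave a sufficient condition for this solution to equal $\z$, and showed how to meet it with at least as many measurements as unknowns. Recovery from perturbed measurements was left open.

In linear algebra, sparsity matters because far fewer measurements than unknowns suffice, and their number undergoes a phase transition \cite{DT}. We establish the max-plus counterpart. The obstruction is of a different kind. A measurement reports only the largest of its terms, so a component that is never the largest leaves no trace. To avoid this, a matrix with i.i.d.\ entries needs $k\ln k$ rows, as in the coupon collector problem. Designed matrices do better, and we find exactly how much better.

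The results are as follows.
\begin{enumerate}[i)]
\item We construct random matrices for which the sparsest solution equals $\z$ and is found in linear time. Under small noise, the support is still recovered exactly and the noise is not amplified (Theorem~\ref{thm:design}).
\item We find the sharp threshold for the number of measurements over all matrices and decoders. It holds whenever $k\to\infty$, for all $n\ge k$ and all ranges of the signal and of the matrix entries (Theorem~\ref{thm:threshold}).
\item For unconstrained matrices, we find the limit of the optimal probability of recovery inside the critical window (Theorem~\ref{thm:window}).
\end{enumerate}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. Sections~\ref{sec:design}, \ref{sec:threshold} and~\ref{sec:window} present the three theorems. Section~\ref{sec:applications} gives applications and Section~\ref{sec:conclusion} concludes. The probabilistic tools that we quote are in Appendix~A, and the proofs are in Appendix~B.

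\subsection{Related Work}
The approximation theory of \cite{TM} was extended to other norms and to weighted lattices in \cite{TTM}. Tropical group testing \cite{WGV} is the min-plus form of our measurement model, with the matrix entries interpreted as delays. The guarantees in \cite{WGV} are for zero error. Small-error recovery is studied in \cite{PJA}, for Bernoulli designs without delays.

After taking logarithms, the max-stable sketches of Stoev and Taqqu \cite{ST} are max-plus matrices with i.i.d.\ entries. For bounded signals, their point estimates are exact on the support with $O(k\ln k)$ rows. They certify an estimate by a tie in the minimum that defines it, and Algorithm~\ref{alg} is a noise-tolerant version of their test. In cascaded group testing \cite{MKB,MKJ}, a test is an ordered list and returns its first defective item. This corresponds to matrices with widely spaced entries. The zero-error problem is treated in \cite{MKB} and the small-error problem in \cite{MKJ}. To our knowledge, the optimal constant over all designs was not known in these models.

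For binary group testing, the optimal constant was found in \cite{CGHL,BPS}. The lower bound of Theorem~\ref{thm:threshold} adapts the method of \cite{Ald,CGHL,BPS}: reduce $n$, discard long rows and heavy columns, and count masked items using a correlation inequality. Fixing the composition of the columns is also an idea from group testing \cite{JAS}. These methods do not reach the critical window. There one must show that no matrix gains by making its failures occur together, and this is the main technical contribution of the paper.

\section{Notation and Background}\label{sec:notation}
\subsection{The Max-Plus Equation}
Let $\Rmax=\mathbb{R}\cup\{-\infty\}$. For $\A\in\Rmax^{m\times n}$ and $\x\in\Rmax^n$, write
\[
[\A\boxplus\x]_i=\max_j\,(A_{ij}+x_j),\qquad \supp(\x)=\{j:x_j\ne-\infty\}.
\]
We use the distance $d(\x,\x')=\max_j|x_j-x'_j|$, where two components equal to $-\infty$ differ by $0$. Vectors at finite distance thus have the same support. Every max-plus linear map is nonexpansive for $d$. The \emph{principal solution} \cite{CG} of $\A\boxplus\x=\bb$ is
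\begin{equation}\label{eq:principal}
\bar x_j=\min\{b_i-A_{ij}:\ A_{ij}\neq-\infty\}.
\end{equation}
A \emph{sparsest solution} is a solution that minimizes $|\supp(\x)|$.

\subsection{Staircase Constants}
For $t>0$ let $\varphi(t)=-\ln(1-e^{-t})=\sum_{r\ge1}e^{-rt}/r$. This function is decreasing, and
\begin{equation}\label{eq:phi}
\max\{e^{-t},\ln(1/t)\}\le\varphi(t)\le\ln(1+1/t),\qquad \int_0^\infty\varphi(t)\,dt=\frac{\pi^2}{6}.
\end{equation}
Let $c_\ell$ be the largest area of a staircase with $\ell$ steps under its graph:
\[
c_\ell=\sup_{0=t_0<t_1<\dots<t_\ell}\ \sum_{r=1}^{\ell}(t_r-t_{r-1})\,\varphi(t_r).
\]
Then $c_0=0$, $c_1=(\ln2)^2$, and $c_\ell$ increases to $c_\infty=\pi^2/6$. Throughout, $\lambda=\ln k$.

\section{Problem Statement}\label{sec:problem}
Fix $R,L\in(0,\infty]$. A \emph{signal} is a vector $\z\in\Rmax^n$ with at most $k$ finite components, each between $0$ and $R$. A matrix is \emph{admissible} if its finite entries lie between $0$ and $L$. We observe a vector $\bb$ with $d(\bb,\A\boxplus\z)\le\delta$, where $\delta\ge0$ is the noise level.

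A \emph{scheme} consists of a random admissible $m\times n$ matrix $\A$ and a decoder $(\A,\bb)\mapsto\hat\x$. It \emph{recovers} $\z$ if $d(\hat\x,\z)\le\delta$ for every possible observation $\bb$. In particular, the support must be found exactly, and $\hat\x=\z$ when $\delta=0$.

\begin{problem}[Optimal Sparse Recovery]
Determine
\[
\Psi(m,n,k)=\sup_{\text{schemes}}\ \inf_{\text{signals }\z}\ \Pr(\text{the scheme recovers }\z).
\]
\end{problem}

The function $\Psi$ is nondecreasing in $m$ and nonincreasing in $n$ and $k$. The ranges will enter only through the \emph{number of levels}
\[
\ell=\lceil L/R\rceil,\qquad\text{with $\ell=1$ if $R=\infty$, and $\ell=\infty$ if $R<L=\infty$.}
\]

\begin{assumption}
In asymptotic statements, $R$ and $L$ are fixed and $k\to\infty$. The quantities $m$, $n\ge k$ and $\delta\in[0,R/2)$ may depend on $k$.
\end{assumption}

\begin{remark}
Allowing a small probability of error is essential. If $n\ge k^2$, a single matrix that recovers every signal needs $\Omega(k^2)$ rows. This follows from \cite[Corollary~2]{MKB}, applied to signals whose finite components are equal.
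\end{remark}

\section{Recovery by the Sparsest Solution}\label{sec:design}
The design has three parameters: a positive integer $q\le\ell$, numbers $0=t_0<t_1<\dots<t_q$, and $h>0$ with $(q-1)R+(2q-1)h\le L$. Here $0\cdot\infty=0$. For $r=1,\dots,q$, \emph{band} $r$ is the interval of length $h$ that starts at $(q-r)(R+2h)$. The bands lie in $[0,L]$ and are separated by gaps of length $R+h$.

Put $D_r=\lfloor t_rm/k\rfloor$. The columns of $\A$ are independent. In each column, $D_r-D_{r-1}$ entries receive \emph{level} $r$ and the remaining entries receive level $\infty$, in uniformly random positions. Entries of level $r$ are drawn independently and uniformly from band $r$. Entries of level $\infty$ equal $-\infty$.

The decoder keeps the components of the principal solution whose minimum is nearly attained many times.

\begin{algorithm}[h]
\caption{Pruned Principal Solution}\label{alg}
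\begin{algorithmic}[1]
\Require $\A,\ \bb,\ \delta$, an integer $s\ge2$
\For{$j=1,\dots,n$}
\State Compute $\bar x_j$ from \eqref{eq:principal}
\State $I_j=\{i:\ A_{ij}\ne-\infty,\ b_i-A_{ij}\le\bar x_j+2\delta\}$
\State Set $\hat x_j=\bar x_j$ if $|I_j|\ge s$, and $\hat x_j=-\infty$ otherwise
\EndFor
\State \Return $\hat\x$
\end{algorithmic}
\end{algorithm}

Its running time is linear in the number $O(nm/k)$ of finite entries of $\A$.

\begin{theorem}\label{thm:design}
For every $\eps\in(0,1)$ there are design parameters and constants $\sigma,C>0$, depending only on $\eps,R,L$, with the following property. Let $k\ge C$, $m\ge Ck$ and $\delta\le1/C$, and let $\z$ be a signal. With probability at least
\begin{equation}\label{eq:error}
1-k\,e^{-(1-\eps)c_\ell m/k}-n\,\delta^{m/(Ck)},
\end{equation}
both of the following hold.
\begin{enumerate}[i)]
\item Algorithm~\ref{alg} with $s=\lfloor\sigma m/k\rfloor$ recovers $\z$.
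\item Every $\x\in\Rmax^n$ with $|\supp(\x)|\le|\supp(\z)|$ and $d(\A\boxplus\x,\A\boxplus\z)\le2\delta$ satisfies $d(\x,\z)=d(\A\boxplus\x,\A\boxplus\z)$. \fin
\end{enumerate}
\end{theorem}

\begin{remark}[Sparsest exact and approximate solutions]
For $\delta=0$, part ii) says that $\z$ is the unique sparsest solution. Suppose now that the measurements are delayed, so that $\bb\ge\A\boxplus\z$, with total delay at most $\delta$. The sparsest approximate solution of \cite{TM} minimizes $|\supp(\x)|$ subject to $\A\boxplus\x\le\bb$ and $\|\bb-\A\boxplus\x\|_1\le\delta$. Since $\z$ is feasible, part ii) shows that every minimizer has the true support and is within $\delta$ of $\z$. For these matrices, this proves the stability suggested by the numerical example in \cite{TM}.
\end{remark}

\section{The Recovery Threshold}\label{sec:threshold}
\subsection{Main Result}
With the convention $\infty-1=\infty$, define
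\[
m^*=\frac{k\ln k}{\max\left\{c_\ell,\ c_{\ell-1}+\dfrac{k\ln k}{n}\right\}}.
\]

\begin{theorem}\label{thm:threshold}
Fix $\eps\in(0,1)$.
\begin{enumerate}[i)]
\item If $m\le(1-\eps)m^*$, then $\Psi(m,n,k)\to0$, even when $\delta=0$.
\item If $m\ge(1+\eps)m^*$ and $\delta\le n^{-\omega/\ln k}$ for some $\omega\to\infty$, then $\Psi(m,n,k)\to1$. \fin
\end{enumerate}
\end{theorem}

When $n$ is at most polynomial in $k$, the noise condition is simply $\delta\to0$. The second term of the maximum comes from giving the top level of each row to a single column. It affects the threshold only when $n=O(k\ln k)$.

\begin{example}
Let $k\ln k=o(n)$. If $L\le R$, then $m^*\approx2.081\,k\ln k$. As $L/R$ grows, the constant changes only when $L/R$ passes an integer, and it tends to $6/\pi^2\approx0.608$. Now let $n\sim k\ln k$. If $L\le R$, no compression is possible, since $m^*\sim n$. If $R<L=\infty$, then $m^*\approx0.378\,n$. \fin
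\end{example}

\begin{remark}[The noise condition]
If $L<\infty$ and $\delta>0$, some condition of this form is necessary. For signals whose finite components are $0$, noise can round each measurement to one of at most $2+L/(2\delta)$ values. Hence $\Psi\le(2+L/(2\delta))^m/\binom nk$. Combining this with Theorems~\ref{thm:design} and~\ref{thm:threshold}, for $n\ge k^{1+\Omega(1)}$ and all sufficiently small $\delta$, the optimal number of measurements has order $k\ln k+k\ln n/\ln(1/\delta)$.
\end{remark}

\subsection{Masked Components}\label{sec:mask}
We now set up the lower bounds on $m$. Assume that $R<\infty$, $m\le n$, $k\lambda=O(n)$ and $n\le\lceil k\lambda^3\rceil$. The proof of Theorem~\ref{thm:threshold} reduces the general case to this one. Fix an admissible matrix. All estimates will be uniform in the matrix, and will depend on $R,L$ only through $\ell$.

Let $p=(1-\lambda^{-2})k/n$, so that $p\to0$ and $p\ge\lambda^{-3}/2$ for large $k$. Draw the components of $\z$ independently: $z_j=R$ with probability $p$, $z_j=0$ with probability $p\lambda^{-3}$, and $z_j=-\infty$ otherwise. With probability $1-o(1)$, at most $k$ components are finite. It therefore suffices to bound the probability of recovering this random $\z$ from $\bb=\A\boxplus\z$. Put
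\[
S=\{j:z_j=R\},\qquad\theta=-\ln(1-p),\qquad\nu(P)=\theta|P|.
\]
Then $S$ misses a set $P$ with probability $e^{-\nu(P)}$. We call $\nu(P)$ the \emph{measure} of $P$ and $\varphi(\nu(P))$ its \emph{weight}.

In each row, sort the columns with finite entries by decreasing entry, breaking ties arbitrarily. If $\ell=\infty$, we say that $u$ \emph{precedes} $j$ in the row if it comes earlier. If $\ell<\infty$, split $[0,L]$ into $\ell$ intervals of length at most $R$. We then say that $u\ne j$ precedes $j$ in row $i$ if $A_{iu}$ lies in the same interval as $A_{ij}$ or in a higher one.

Keep only the first $\lfloor\lambda^5\rfloor$ columns of each row. Then delete every column that was kept in more than $\lambda^7$ rows. What remains of row $i$ is \emph{list} $i$. The set $V$ of undeleted columns has $|V|\ge n-n/\lambda^2$.

For $j$ in list $i$, let $P_{ij}$ be the set of columns in that list that precede $j$. The nonempty sets $P_{ij}$, indexed by $i$, are the \emph{clauses} of $j$. Let $W_j$ be their total weight. Let $V'$ consist of the $j\in V$ for which no $P_{ij}$ is empty. For $j\in V'$, let $M_j$ be the event that $S$ meets every clause of $j$. On this event we call $j$ \emph{masked}.

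Let $N_j$ consist of $j$ and all columns that share a list with $j$. Write $j\sim v$ if $N_j\cap N_v\neq\emptyset$. The event $M_j$ depends only on the components in $N_j\setminus\{j\}$. Since $|N_j|\le\lambda^{12}$, each $j$ has at most $\lambda^{24}$ neighbors $v\sim j$, including itself.

\begin{lemma}\label{lem:mask}
For every decoder, the probability of recovery is $o(1)$ if $\sum_{j\in V'}\Pr(M_j)\ge\lambda^{32}$. If $\ell=\infty$, it is in all cases at most $\Pr(\text{no }j\in S\cap V'\text{ is masked})+o(1)$. \fin
\end{lemma}
\begin{proof}
Call a finite component of $\z$ \emph{removable} if replacing it by $-\infty$ leaves $\A\boxplus\z$ unchanged. Since $\delta<R/2$, the decoder is correct for at most one of the vectors that produce a given $\bb$. The most likely of these vectors has no removable component, because a removal increases the probability. So the probability of recovery is at most the probability that no component is removable.

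With probability at least $1-ne^{-p\lfloor\lambda^5\rfloor}=1-o(1)$, the set $S$ meets the first $\lfloor\lambda^5\rfloor$ columns of every row that was truncated. On this event, a masked column $j$ is preceded by an element of $S$ in every row where its entry is finite. Then $z_j$ is removable if $z_j=0$. If $\ell=\infty$, it is also removable if $z_j=R$. This proves the second claim.

Let $Y$ count the masked $j$ with $z_j=0$. Under the first hypothesis, $\E Y\ge\lambda^{26}/2$. Also $\operatorname{Var}Y\le\lambda^{24}\E Y$, so Chebyshev's inequality gives $\Pr(Y=0)\le2\lambda^{-2}$.
\end{proof}

To bound $\Pr(M_j)$ from below, we modify $S$ so that $M_j$ holds. Start from a copy of $S$ and visit the clauses of $j$ in turn. If the current set misses the clause $P$, add to it an independent copy of $S\cap P$ conditioned to be nonempty. Call the final set $S_j^*$. Define also the \emph{deficiency}
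\[
g_j=W_j+\ln\Pr(M_j),
\]
which vanishes when the clauses of $j$ are disjoint.

\begin{lemma}\label{lem:plant}
Let $j\in V'$. For every family $\mathcal E$ of sets, $\Pr(S\in\mathcal E)\ge e^{-W_j}\Pr(S_j^*\in\mathcal E)$. In particular, $\Pr(M_j)\ge e^{-W_j}$ and $g_j\ge0$. \fin
\end{lemma}
\begin{proof}
Suppose that the current set has density at most $K$ with respect to the law of $S$, and that we visit a clause $P$ of measure $t$. Afterwards, only sets $T$ that meet $P$ can occur. Such a set arises either from $T$ itself or from $T\setminus P$. Its new density is at most $K+Ke^{-t}/(1-e^{-t})=Ke^{\varphi(t)}$. Multiply these factors over the clauses.
\end{proof}

The constant $\pi^2/6$ is now visible. If $\ell=\infty$, the clauses in one list have total weight at most $\sum_{r\ge1}\varphi(r\theta)\le\pi^2/(6\theta)$. Recovery requires a typical column to collect weight about $\ln k$.

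\section{The Critical Window}\label{sec:window}
For unconstrained matrices, the transition takes place in a window of width of order $k$, and its profile can be found exactly.

\begin{theorem}\label{thm:window}
Let $R<L=\infty$ and $n\ge k\ln^3k$. If $m=\frac{6}{\pi^2}\,k\,(\ln k+\xi+o(1))$ for a fixed $\xi\in\mathbb{R}$, then
\[
\Psi(m,n,k)\longrightarrow\exp(-e^{-\xi}).
\]
This holds for every noise level $\delta\in[0,R/2)$. \fin
\end{theorem}

By Lemma~\ref{lem:plant} and Jensen's inequality, every matrix leaves at least $e^{-\xi}-o(1)$ masked elements of $S$ in expectation. This does not bound the probability of recovery, because masked elements might occur rarely but in large clusters. We show that a nearly optimal matrix cannot profit from clusters. The starting point is that small deficiency forces the clauses of a column to be nearly disjoint.

\begin{lemma}\label{lem:overlap}
In the setting of Section~\ref{sec:mask}, let $j\in V'$.
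\begin{enumerate}[i)]
\item For every column $u$, the clauses of $j$ that contain $u$ have total weight at most $g_j+\ln(1/p)$.
\item Let $H\ge20$, and call a clause \emph{moderate} if its measure lies in $[1/H,\ln H]$. The set $O_j$ of columns that lie in two or more moderate clauses of $j$ satisfies $\nu(O_j)\le2H^4g_j$. \fin
\end{enumerate}
\end{lemma}

We deduce that masking one column can force the masking of another, and conversely, only if many of their clauses almost coincide. Such pairs are rare. Otherwise many lists would begin with almost the same set, and the columns in that set would have large deficiency.

\section{Applications}\label{sec:applications}
\subsection{System Identification}
Consider the production model of \cite{TM}, with $n$ machines and $K$ products. Starting times $\boldsymbol u$ produce completion times $\boldsymbol G\boxplus\boldsymbol u$, and the matrix $\boldsymbol G\in\Rmax^{K\times n}$ is unknown. Suppose that each product depends on at most $k$ machines, with processing times in $[0,R]$, and that starting times must lie in $[0,L]\cup\{-\infty\}$.

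Use the rows of $\A$ as inputs. The $m$ completion times of a product are then the measurements of the corresponding row of $\boldsymbol G$. Apply \eqref{eq:error} with $\eps/3$ and take a union bound over the rows. Under the noise condition of Theorem~\ref{thm:threshold},
\[
m=\lceil(1+\eps)\,k\ln(kK)/c_\ell\rceil
\]
experiments identify the whole dependence structure, and every processing time to within $\delta$, with probability tending to one. This number does not depend on the number of machines.

\subsection{Cascaded Group Testing}
Theorem~\ref{thm:threshold} with $\ell=\infty$ and Theorem~\ref{thm:window} also give the threshold and the critical window for randomized nonadaptive cascaded group testing with at most $k$ defectives. Indeed, when all finite components are $0$, the first defective in each sorted row determines $\A\boxplus\z$, so our schemes can be run. Conversely, removing a masked defective changes no outcome, so the proof of Lemma~\ref{lem:mask} applies.

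\section{Conclusion}\label{sec:conclusion}
We found the sharp measurement threshold of max-plus sparse recovery and, for unconstrained matrices, the optimal probability of recovery inside the transition. When $k\ln k=o(n)$, the sparsest solution attains the threshold and is both stable and easy to compute. Two cases remain open: the critical window when the number of levels is finite, and the sharp constant when the noise term $k\ln n/\ln(1/\delta)$ is not negligible.

\section*{Appendix A: Previous Results}
Besides Chernoff bounds for independent variables, we use the following results.

\begin{theorem}[Negative association \cite{JP,DR}]\label{thm:na}
The entries of a uniformly permuted fixed vector are negatively associated. So are the occupancy numbers of disjoint bins under independent, not necessarily identically distributed, balls. Independent unions of negatively associated families are negatively associated. If $f_1,\dots,f_r$ are nonnegative functions of disjoint subfamilies of such a family, all nondecreasing or all nonincreasing, then $\E\prod f_i\le\prod\E f_i$. In particular, the number of empty bins obeys the Chernoff bounds. \fin
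\end{theorem}

\begin{theorem}[\cite{Har}]\label{thm:harris}
Decreasing events $E_j$ on a product of Bernoulli spaces satisfy $\Pr(\bigcap E_j)\ge\prod\Pr(E_j)$. \fin
\end{theorem}

\begin{theorem}[Poisson approximation \cite{AGG}]\label{thm:poisson}
Let $F_j$ be finitely many events. Suppose that each $F_j$ is independent of the family $\{F_v:v\notin\Gamma_j\}$, where $j\in\Gamma_j$. Put
\[
b_1=\sum_j\sum_{v\in\Gamma_j}\Pr(F_j)\Pr(F_v),\qquad b_2=\sum_j\sum_{v\in\Gamma_j\setminus\{j\}}\Pr(F_j\cap F_v).
\]
The probability that no $F_j$ occurs differs from $\exp(-\sum_j\Pr(F_j))$ by at most $b_1+b_2$. \fin
\end{theorem}

\section*{Appendix B: Proofs}
In asymptotic arguments, inequalities are asserted for sufficiently large $k$.

\subsection*{Proof of Theorem~\ref{thm:design}}
By the definition of $c_\ell$, we can choose $q$, the $t_r$ and $\beta\in(0,1)$ so that
\begin{equation}\label{eq:choice}
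-\sum_{r=1}^q(t_r-t_{r-1})\ln\big(1-(1-\beta)e^{-t_r}\big)>(1-\eps/2)c_\ell .
\end{equation}
Put $\sigma=\eps c_\ell/(2\ln(1/\beta))$, $\mu=m/k$, $T=\supp(\z)$ and $\y=\A\boxplus\z$. Take $C$ large. In particular, $s\ge2$ and $4\delta<h$.

Say that $j\in T$ \emph{owns} row $i$ if its level there is finite and smaller than the level of every other column of $T$. The gaps between the bands then give
\begin{equation}\label{eq:own}
y_i=A_{ij}+z_j\ge A_{iv}+z_v+h\qquad\text{for all }v\in T\setminus\{j\}.
\end{equation}
We claim that the following hold with probability at least \eqref{eq:error}.
\begin{enumerate}[a)]
\item Every $j\in T$ owns at least $s$ rows.
\item For no $v\notin T$ are there $s$ rows in which $y_i$ and $A_{iv}$ are finite and the numbers $y_i-A_{iv}$ lie in a common interval of length $4\delta$.
\end{enumerate}

For a), condition on column $j$, and let $X_j$ count the rows that it owns. A row of level $r$ is owned with probability at least $(1-t_r/k)^k$. Ownership of a row is a nondecreasing function of the levels of the other columns in that row. By Theorem~\ref{thm:na} and \eqref{eq:choice},
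\[
\E\beta^{X_j}\le\prod_{r=1}^q\big(1-(1-\beta)(1-t_r/k)^k\big)^{D_r-D_{r-1}}\le e^{-(1-\eps/2)c_\ell\mu}.
\]
Hence $\Pr(X_j<s)\le\beta^{-s}\E\beta^{X_j}\le e^{-(1-\eps)c_\ell\mu}$.

For b), condition on $\y$ and on the levels of column $v$. Its finite entries remain independent and uniform on intervals of length $h$. Choose the $s$ rows, and among them the one where $y_i-A_{iv}$ is smallest. The probability that b) fails at $v$ is at most $2^{D_q}s(4\delta/h)^{s-1}\le\delta^{\sigma\mu/4}\le\delta^{\mu/C}$. Union bounds prove the claim.

We now prove i). Let $j\in T$. Every term $b_i-A_{ij}$ in \eqref{eq:principal} is at least $z_j-\delta$, and in the rows owned by $j$ it is at most $z_j+\delta$. So $|\bar x_j-z_j|\le\delta$ and $|I_j|\ge s$. If $v\notin T$ and $\bar x_v$ is finite, the numbers $y_i-A_{iv}$ with $i\in I_v$ lie in an interval of length $4\delta$. By b), $|I_v|<s$.

For ii), let $\eta=d(\A\boxplus\x,\y)\le2\delta$. A row owned by $j\in T$ shows that $x_j\le z_j+\eta$. Let $a$ be the number of $j\in T$ with $x_j<z_j-\eta$. These columns own at least $sa$ rows. By \eqref{eq:own} and $2\eta<h$, in each of these rows every column of $T$ contributes less than $y_i-\eta$ to $\A\boxplus\x$. So the maximum is attained by a column of $\supp(\x)\setminus T$. By b), each such column serves at most $s-1$ of these rows. Moreover,
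\[
|\supp(\x)\setminus T|\le|T\setminus\supp(\x)|\le a.
\]
Thus $sa\le(s-1)a$, so $a=0$ and $d(\x,\z)\le\eta$. Nonexpansiveness gives the reverse inequality.

We record one extension. Suppose that a uniformly random set of rows of a given size at most $k$, independent of $\A$, is erased before decoding. The indicators of the surviving rows form one more permuted vector in Theorem~\ref{thm:na}. The ownership probabilities are multiplied by at least $1-1/C$, and the strict inequality \eqref{eq:choice} absorbs this factor. So the theorem remains valid. \qed

\subsection*{Proof of Theorem~\ref{thm:threshold}}
Write $a=k\lambda/n$, and note that $m^*\le n$. It suffices to argue along subsequences.

\emph{Part i).} If $a\to\infty$, decrease $k$ so that $a$ tends to a constant large enough that $m^*\ge(1-\eps/2)n$. If $n>\lceil k\lambda^3\rceil$, decrease $n$ to this value, which changes $m^*$ by a factor $1+o(1)$. Neither operation decreases $\Psi$, and the hypothesis persists with a smaller $\eps$. If $R=\infty$, then for a given scheme choose a finite $R_0>2\delta$ that bounds all entries of its matrix with probability at least $1-1/k$. We may then argue with $L=R=R_0$, for which $\ell=1$. We are now in the setting of Section~\ref{sec:mask}.

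Call list $i$ \emph{special} if some $P_{ij}$ is empty. This can happen for only one $j$ in the list. Suppose that $\ell<\infty$, and let $n_1<n_2<\cdots$ be the cumulative numbers of columns of a list in its occupied intervals, starting from the highest. Put $n_0=0$ and $\tau_r=\theta(n_r-1)$. The $n_r-n_{r-1}$ columns in the $r$-th occupied interval have $\nu(P_{ij})=\tau_r$.

If the list is special, then $\tau_1=0$, and its clauses have total weight
\[
\theta^{-1}\sum_{r\ge2}(\tau_r-\tau_{r-1})\varphi(\tau_r)\le c_{\ell-1}/\theta.
\]
Otherwise there is an additional term $(\tau_1/\theta+1)\varphi(\tau_1)$, and the total is at most $c_\ell/\theta+\varphi(\theta)=(c_\ell+o(1))/\theta$. For $\ell=\infty$, both bounds follow from \eqref{eq:phi}.

Let $m_1\le(1-\eps)n$ be the number of special lists, and put $c=\max\{c_\ell,c_{\ell-1}+a\}$. Then $|V'|\ge n(1-m_1/n-o(1))\ge\eps n/2$, and
\[
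\sum_{j\in V'}W_j\le\frac{cm-am_1+o(m)}{\theta}\le n\lambda\Big(1-\eps-\frac{m_1}{n}+o(1)\Big).
\]
So the average of $W_j$ over $V'$ is at most $(1-\eps/2)\lambda$. Lemma~\ref{lem:plant} and Jensen's inequality give $\sum_{j\in V'}\Pr(M_j)\ge(\eps/2)k^{\eps/2}\ge\lambda^{32}$. Lemma~\ref{lem:mask} completes the proof.

\emph{Part ii).} If $m\ge n$, use the max-plus identity matrix. If $m\ge(1+\eps)k\lambda/c_\ell$, apply Theorem~\ref{thm:design} with $\eps/3$. The noise condition makes the last term of \eqref{eq:error} tend to zero.

In the remaining case, put $c'=c_{\ell-1}$. Then $1>m/n\ge(1+\eps)a/(c'+a)$, so $\ell\ge2$ and $a<c'/\eps$. Choose finite $L'>0$ and $L''$ with $L'+R<L''\le L$ and $\lceil L'/R\rceil=\ell-1$. If $\ell=\infty$, take instead $L'$ so large that its staircase constant is sufficiently close to $c'$.

Choose distinct columns $j_1,\dots,j_m$ uniformly at random. Give column $j_i$ the entry $L''$ in row $i$ and $-\infty$ elsewhere. Fill the other columns by the design of Theorem~\ref{thm:design}, with range $L'$ and sparsity
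\[
k'=\lceil(1+\eps/3)\,kc'/(c'+a)\rceil=\Theta(k).
\]
The number of support columns among these others is hypergeometric, with mean at most $k(1-m/n)\le kc'/(c'+a)$. It is at most $k'$ with probability $1-o(1)$.

Since $\delta\to0$, we have $b_i>L'+R+\delta$ exactly when $j_i\in\supp(\z)$. In that case estimate $z_{j_i}$ by $b_i-L''$ and erase row $i$. Given the set $\{j_1,\dots,j_m\}$, the erased rows form a uniformly random set of a given size at most $k$. Finally, $m/k'\ge(1+\eps/2-o(1))\lambda/c'$. So the extension of Theorem~\ref{thm:design}, applied with $\eps/10$, recovers the remaining components with probability $1-o(1)$. \qed

\subsection*{Proof of Lemma~\ref{lem:overlap}}
For i), require that $u\in S$, and apply the argument of Lemma~\ref{lem:plant} to the clauses that avoid $u$. If the clauses containing $u$ have total weight $w$, this gives $\Pr(M_j)\ge p\,e^{-(W_j-w)}$.

For ii), number the moderate clauses and let $t_i$ be their measures. For each $u\in O_j$ choose a pair of moderate clauses that contain it. Let $w_e$ be the measure of the columns for which the pair $e$ was chosen, so that $\sum_ew_e=\nu(O_j)$.

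Let the chosen pair continue to share the indicator of $u\in S$. Replace every other occurrence of an indicator in a clause by an independent copy. Splitting one indicator in this way cannot increase the probability that all clauses are met. Indeed, given the other variables, either the indicator is irrelevant, or the probability is $p$ before the splitting and at most $p$ after it.

Now let $0\le\tau\le1$. Independently, switch on each pair $e$ with probability $1-\exp(-\tau w_e)$, and each index $i$ with probability $1-\exp(-s_i)$, where $s_i=t_i-\tau\sum_{e\ni i}w_e$. Let $U$ be the set of indices that are off and lie in no pair that is on. Put $f(\tau)=\Pr(U=\emptyset)$. The case $\tau=1$ describes the moderate clauses after the splitting, and $f(0)=\prod_i(1-e^{-t_i})$. Hence $g_j\ge\ln f(1)-\ln f(0)$.

The derivative of $\Pr(U=\emptyset)$ with respect to the rate $\tau w_e$ is $\Pr(\emptyset\ne U\subseteq e)$. With respect to $s_i$, it is $\Pr(U=\{i\})$. Therefore
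\[
f'(\tau)=\sum_ew_e\Pr(U=e)\ge0.
\]
Let $\tau\le H^{-2}$ and $e=\{i,i'\}$. We have $\Pr(e\subseteq U)\ge\exp(-t_i-t_{i'})\ge H^{-2}$. For $r\notin e$, let $\rho_r$ be the total rate of the pairs that join $r$ to $i$ or $i'$. Then $\sum_r\rho_r\le2\tau\ln H$ and $s_r\ge1/(2H)$.

Condition on the pairs disjoint from $e$. The indices $r\notin e$ that they leave uncovered are covered independently, with probabilities $1-\exp(-s_r-\rho_r)$. Given also $e\subseteq U$, these probabilities become $1-\exp(-s_r)$. By concavity, each is multiplied by at least $s_r/(s_r+\rho_r)\ge\exp(-2H\rho_r)$. Thus
\[
\Pr(U=e)\ge H^{-2}\exp(-4H\tau\ln H)\Pr(U\subseteq e)\ge f(\tau)/(2H^2).
\]
Integrating $(\ln f)'\ge\nu(O_j)/(2H^2)$ over $[0,H^{-2}]$ proves ii). \qed

\subsection*{Proof of Theorem~\ref{thm:window}: Upper Bound on $\Psi$}
By monotonicity, take $n=\lceil k\lambda^3\rceil$. Use the setting of Section~\ref{sec:mask} with $\ell=\infty$, so that the clauses are the nonempty proper prefixes of the lists. We have $|V'|\ge|V|-m\ge n(1-2\lambda^{-2})$ and
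\begin{equation}\label{eq:budget}
\sum_{j\in V}W_j\le\frac{\pi^2m}{6\theta}\le n(\lambda+\xi+o(1)).
\end{equation}
By Lemma~\ref{lem:mask}, we may assume that
\begin{equation}\label{eq:few}
\sum_{j\in V'}\Pr(M_j)\le\lambda^{32},
\end{equation}
and we must bound the probability that no element of $S\cap V'$ is masked. We use the scales
\[
B=(\ln\lambda)^{1/5},\qquad\gamma=e^{-B^2},\qquad H=e^{B^4}=\lambda^{o(1)}.
\]

\emph{Step 1: almost all columns are good.} Let $X\subseteq V'$ have size $\eta n$. By \eqref{eq:few} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_{j\in X}W_j\ge\sum_{j\in X}(W_j-g_j)\ge|X|\ln\frac{|X|}{\lambda^{32}}\ge|X|\lambda-n\eta\Big(32B^5+\ln\frac1\eta\Big).
\end{equation}
Apply this to $V'$ and to $V'\setminus X$, and compare with \eqref{eq:budget}. We obtain
\begin{equation}\label{eq:sets}
\sum_{j\in V'}g_j=O(nB^5),\qquad\sum_{j\in X}W_j\le|X|\lambda+O(nB^5)\quad\text{for all }X\subseteq V.
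\end{equation}

Call a column of $V$ \emph{regular} if it lies in $V'$ and has deficiency at most $e^{3B}$. By \eqref{eq:sets}, there are $O(nB^5e^{-3B})$ irregular columns. Call a clause \emph{central} if its measure lies in $[e^{-B},B]$. Call it \emph{poor} if its measure is at most $2B$ and at least half of its columns are irregular. Moderate clauses are defined in Lemma~\ref{lem:overlap}. A regular column $j$ is \emph{good} if:
\begin{enumerate}[a)]
\item $\lambda/2\le W_j\le2\lambda$;
\item its noncentral clauses have total weight at most $\lambda/100$;
\item the measures $t$ of its nonmoderate clauses satisfy $\sum(1+t)e^{-t}\le\lambda H^{-1/2}$;
\item it has at most $\lambda/(100B)$ poor clauses.
\end{enumerate}

We count the violations. By \eqref{eq:few} and Lemma~\ref{lem:plant}, at most $\lambda^{32}\sqrt k$ columns of $V'$ have $W_j<\lambda/2$. By \eqref{eq:sets}, $O(nB^5/\lambda)$ columns have $W_j>2\lambda$.

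The measures of the clauses in one list are distinct multiples of $\theta$. For large $G$, comparison with an integral shows that the sum of $\varphi(t)$, or of $(1+t)e^{-t}$, over the measures $t\notin[1/G,\ln G]$ is $O(\theta^{-1}G^{-1}\ln G)$. Since $m/\theta=O(n\lambda)$, condition b) fails for $O(nBe^{-B})$ columns and condition c) for $O(nH^{-1/2}\ln H)$ columns.

If a list has $r$ poor clauses, the longest contains at least $r/2$ irregular columns. Each of them, unless it is first in the list, has a clause of weight at least $e^{-2B}$ in that list. By \eqref{eq:sets}, the total number of poor clauses is at most
\[
2m+2e^{2B}\sum_{u\text{ irregular}}W_u=O(n\lambda B^5e^{-B}).
\]
So d) fails for $O(nB^6e^{-B})$ columns.

Altogether, at most $ne^{-B/2}$ columns of $V'$ are not good. For this set, the error term in \eqref{eq:jensen} is $o(n)$. Subtracting \eqref{eq:jensen} from \eqref{eq:budget} shows that the average of $W_j$ over the good columns is at most $\lambda+\xi+o(1)$. By Jensen's inequality,
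\begin{equation}\label{eq:mean}
\sum_{j\text{ good}}p\,e^{-W_j}\ge e^{-\xi}-o(1).
\end{equation}
We will use two consequences of \eqref{eq:phi} and Lemma~\ref{lem:overlap}~i).
\begin{enumerate}
\item[(F1)] If $j$ is regular, any column lies in at most $2e^{3B+\tau}$ clauses of $j$ of measure at most $\tau$.
\item[(F2)] A good column has at least $\lambda/(3B)$ central clauses, at most $\lambda/(100B)$ clauses of measure below $e^{-B}$, and at most $2\lambda e^{\tau}$ clauses of measure at most $\tau$.
\end{enumerate}

\emph{Step 2: masking one column without masking another.} Let $j\ne v$ be good, and put $O=O_j\cup O_v$. By Lemma~\ref{lem:overlap}~ii), $\nu(O)\le H^5$. For a clause $P$, write $P^\circ=P\setminus O$. The sets $P^\circ$ are disjoint as $P$ ranges over the moderate clauses of $j$, and likewise for $v$.

A moderate clause $Q$ of $v$ with $\nu(Q)\le2B$ is \emph{free from $j$} if
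\[
\alpha_{PQ}:=\nu(P\cap Q^\circ)/\nu(P)\le1-\gamma\qquad\text{for every moderate clause $P$ of $j$}.
\]
Write $j\to v$ if $v$ has at least $\lambda/(100B)$ clauses that are free from $j$.

In the construction of $S_j^*$, call the elements added at nonmoderate clauses \emph{stray}. A clause of measure $t$ adds at most $e^{-t}t/(1-e^{-t})\le(1+t)e^{-t}$ elements in expectation. Let $T_j$ be the event that there are at most $\lambda H^{-1/4}$ stray elements. By c), $\Pr(T_j)\ge1-H^{-1/4}$. We claim that
\begin{equation}\label{eq:free}
j\to v\quad\Longrightarrow\quad\Pr(T_j\text{ holds and }S_j^*\text{ meets every clause of }v)\le2e^{-\sqrt\lambda}.
\end{equation}

The set $S$ is the support of a Poisson process with intensity $\theta$ at each column. A Poisson variable conditioned to be positive is stochastically dominated by one plus an unconditioned copy. So we may couple the elements of $S_j^*$ that are not stray to lie in a multiset $S^+$ with the following independent parts:
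\begin{itemize}
\item a Poisson process with intensity $\theta(1+\kappa_u)$ at $u$, where $\kappa_u$ is the number of moderate clauses of $j$ that contain $u$;
\item one uniformly random element of each moderate clause of $j$.
\end{itemize}
We have $\kappa_u\le1$ outside $O$, and $\kappa_u\le H^2$ everywhere by (F1). The expected number of points of $S^+$ in $O$ is thus at most $\nu(O)(1+H^2+H^3)=\lambda^{o(1)}$. By the Chernoff bound, this number exceeds $\sqrt\lambda$ with probability at most $e^{-\sqrt\lambda}$.

Below, $P$ ranges over the moderate clauses of $j$, and $Q$ over the clauses of $v$ that are free from $j$. By disjointness,
\[
\sum_{P:\,\nu(P)>1}\alpha_{PQ}\le2B\quad\text{for each }Q,\qquad\sum_Q\alpha_{PQ}\le1\quad\text{for each }P.
\]
By (F2), at most $6\lambda$ clauses $P$ have $\nu(P)\le1$. Markov's inequality now shows that at least $\lambda/(200B)$ clauses $Q$ satisfy $\sum_P\alpha_{PQ}\le1202B$. Since $1-\alpha\ge\gamma^{2\alpha}$ for $0\le\alpha\le1-\gamma$, each of these satisfies
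\[
\Pr(S^+\cap Q^\circ=\emptyset)\ge e^{-4B}\prod_P(1-\alpha_{PQ})\ge e^{-4B}\gamma^{2404B}=e^{-O(B^3)}.
\]
The sets $Q^\circ$ are disjoint bins. By Theorem~\ref{thm:na}, with probability at least $1-e^{-\sqrt\lambda}$, at least $\lambda e^{-O(B^3)}$ of them miss $S^+$.

The corresponding clauses can be met only by stray elements or by points of $S^+$ in $O$. By (F1), on the events above these meet at most $2e^{5B}(\lambda H^{-1/4}+\sqrt\lambda)$ of the clauses. This is smaller than their number, because $H^{-1/4}=e^{-B^4/4}$. This proves \eqref{eq:free}.

\emph{Step 3: there are few exceptional pairs.} Call distinct good columns $j,v$ \emph{twins} if neither $j\to v$ nor $v\to j$. We claim that every good $j$ has $o(1/p)$ twins.

Say that a central clause $Q$ of any column \emph{matches} a clause $P$ of $j$ if $P$ is moderate and not poor, $\nu(P)\le2B$, and
\[
\nu(P\setminus Q)\le\gamma\nu(P),\qquad\nu(Q\setminus P)\le\gamma\nu(Q).
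\]
We first show that a twin $v$ has at least $\lambda/(4B)$ clauses that match clauses of $j$. Start from its central clauses, of which there are at least $\lambda/(3B)$, and discard those that are free from $j$. To each remaining $Q$, assign a moderate clause $P$ of $j$ with $\nu(P\cap Q^\circ)>(1-\gamma)\nu(P)$. The assignment is injective because the sets $Q^\circ$ are disjoint. Also $\nu(P)\le2B$.

Discard $Q$ if $P$ is poor, and also if $P$ is free from $v$. To each remaining $P$, assign a moderate clause $\tilde Q$ of $v$ with $\nu(\tilde Q\cap P^\circ)>(1-\gamma)\nu(\tilde Q)$. This assignment is injective too. If $\tilde Q\ne Q$, then $\tilde Q\cap P^\circ\subseteq P\setminus Q$, so $\nu(\tilde Q)\le4\gamma B<e^{-B}$. Discard these cases as well.

Each of the four discards removes at most $\lambda/(100B)$ clauses, by the definition of twins, by d) and by (F2). So at least $\lambda/(4B)$ clauses remain. For them $\tilde Q=Q$, and hence $Q$ matches $P$.

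Next, fix $P$, and suppose that $K$ lists contain a clause that matches it. Choose one such clause from each of these lists. Each contains all but a fraction $2\gamma$ of the regular columns of $P$. These columns number at least $1/(2H\theta)\ge2$. By averaging, some two of them lie together in at least $K/2$ of the chosen clauses. One of the two, say $u'$, precedes the other, $u$, in at least $K/4$ of these lists. Then $u'$ lies in at least $K/4$ clauses of the regular column $u$, all of measure at most $B$. By (F1), $K\le8e^{4B}$.

A clause that matches $P$ has measure within $2\gamma B$ of $\nu(P)$. So one list contains at most $4\gamma B/\theta+1$ such clauses. By (F2), there are at most $2\lambda e^{2B}$ choices of $P$. The number of twins of $j$ is therefore at most
\[
\frac{4B}{\lambda}\cdot2\lambda e^{2B}\cdot8e^{4B}\Big(\frac{4\gamma B}{\theta}+1\Big)\le\frac{e^{7B}(\gamma+\theta)}{\theta}=o(1/p).
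\]

\emph{Step 4: Poisson approximation.} We use the following observation. On the event $M_j$, adding $j$ to $S$ or removing it changes none of the events $M_v$. Indeed, if $j\in P_{iv}$, then $P_{iv}$ contains $P_{ij}$, which already meets $S$.

For good $j$, let $F_j$ be the event that $j\in S$, that $M_j$ holds, and that $M_v$ fails for every good $v\sim j$ with $j\to v$. By the observation, the last two conditions together are independent of the first. Lemma~\ref{lem:plant} and \eqref{eq:free} give
\[
\Pr(F_j)\ge p\,e^{-W_j}\big(1-H^{-1/4}-2\lambda^{24}e^{-\sqrt\lambda}\big)=(1-o(1))\,p\,e^{-W_j}.
\]
Also $\Pr(F_j)\le\Pr(M_j)=e^{g_j-W_j}\le k^{-1/3}$. By \eqref{eq:mean}, we can select a set of good columns on which $\sum\Pr(F_j)=e^{-\xi}+o(1)$.

Apply Theorem~\ref{thm:poisson} to the selected events. Let $\Gamma_j$ consist of the selected columns within three $\sim$-steps of $j$. Then $|\Gamma_j|\le\lambda^{72}$, so $b_1=O(\lambda^{72}k^{-1/3})$. The pairs in $b_2$ are of three kinds.
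\begin{itemize}
\item If $j\not\sim v$, then $M_j$ and $M_v$ are independent. By \eqref{eq:few}, these pairs contribute at most $\lambda^{104}k^{-1/3}$.
\item If $j\sim v$ and the columns are not twins, then $F_j\cap F_v=\emptyset$ by definition.
\item If $j\sim v$ are twins, the observation shows that $F_j\cap M_v$ is independent of $\{v\in S\}$. Hence $\Pr(F_j\cap F_v)\le p\Pr(F_j)$. By Step~3, these pairs contribute $o(1)$.
\end{itemize}
So the probability that no selected $F_j$ occurs is $\exp(-e^{-\xi})+o(1)$. Each $F_j$ provides a masked element of $S$. Lemma~\ref{lem:mask} gives $\limsup\Psi\le\exp(-e^{-\xi})$. \qed

\subsection*{Proof of Theorem~\ref{thm:window}: Lower Bound on $\Psi$}
We construct a design in which all columns collect almost the same weight. Put $N=\lceil\lambda\rceil$, $\Delta=k/(Nm)$ and $r_0=\lfloor\lambda/\Delta\rfloor=O(\lambda^3)$. Give the \emph{priority} $r\in\{1,\dots,r_0\}$ the weight $\varphi(r\Delta)$. By \eqref{eq:phi}, the total weight is
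\[
\frac{\pi^2}{6\Delta}-O\big(\ln(1/\Delta)\big)=N(\lambda+\xi+o(1)).
\]
Distribute the priorities among $N$ \emph{types}. Go through $r=1,2,\dots,r_0$, and assign each to a type whose current weight is smallest.

Let $r$ be the last priority received by the type that ends up heaviest, and put $w=\varphi(r\Delta)$. Just before $r$ was assigned, every type was within $w$ of the final maximum. So the later priorities have total weight at most $Nw$. Suppose that $r\Delta\le\lambda-2$. Then their weight is at least $\Delta^{-1}\int_{(r+1)\Delta}^{\lambda}e^{-t}\,dt\ge e^{-r\Delta}Nm/(2k)$. On the other hand, $e^t\varphi(t)$ is decreasing, so $w=O(e^{-r\Delta}\ln\lambda)$. This is a contradiction, because $m/k=\Theta(\lambda)$. Hence $w=o(1)$, and every type has weight $\lambda+\xi+o(1)$.

Each column independently chooses a uniformly random type, and places the priorities of that type in distinct, uniformly random rows. If column $j$ has priority $r$ in row $i$, set $A_{ij}=2R\,((r_0-r)n+j)$. All other entries are $-\infty$. The finite entries of a row are distinct multiples of $2R$, and $R+2\delta<2R$. So a finite $b_i$ identifies the support column with the largest entry in row $i$, and gives its value to within $\delta$. The decoder outputs all columns found in this way.

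Call a column \emph{blocked} by a set of other columns if, in each of its rows, one of them has an equal or smaller priority. Recovery succeeds if no support column is blocked by the others. Removing columns cannot create a blocked column. It thus suffices to consider $k$ independent columns.

Generate $k^2$ independent columns, and select each independently with probability $p'=(k+k^{2/3})/k^2$. Fix a column $j$. With probability $1-o(1/k)$, each type occurs at most $(1+k^{-1/4})k/N$ times among the other selected columns. Condition on column $j$, on the selection, and on types with this property.

Consider the row where $j$ has priority $r$. For each other selected column, take the probability that it places a priority at most $r$ in this row. These probabilities are at most $r_0/m$ each, and their sum is at most $(1+k^{-1/4})r\Delta$. So some column does so with probability at most
\[
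1-\exp\big(-(1+2k^{-1/4})r\Delta\big)\le(1+2k^{-1/4})\,e^{-\varphi(r\Delta)}.
\]
Given their types, the columns are independent permuted vectors of priorities, with $\infty$ in the unused rows. By Theorem~\ref{thm:na}, we may multiply these bounds over the rows of $j$. Thus $j$ is blocked by the other selected columns with probability at most $(e^{-\xi}+o(1))/k$.

Now condition only on the $k^2$ columns. The event that $j$ is selected and blocked is increasing in the selection. Let $\pi_j\le p'$ be its conditional probability. We have shown that $\E\sum_j\pi_j\le e^{-\xi}+o(1)$. By Theorem~\ref{thm:harris} and Jensen's inequality, no selected column is blocked with probability at least
\[
\E\prod_j(1-\pi_j)\ge\exp\Big(-(1+2p')\,\E\sum_j\pi_j\Big)\ge\exp(-e^{-\xi})-o(1).
\]
With probability $1-o(1)$, at least $k$ columns are selected, and the first $k$ of them are independent columns of the design. Hence $\liminf\Psi\ge\exp(-e^{-\xi})$. \qed

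\end{document}
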